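# Disc-Oja: Streaming Non-Hermitian Eigenproblems at the Offline Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized eigenvalue problem $Av=\lambda Bv$ when $A$ and $B$ are arbitrary $d\times d$ matrices observed through a stream of unbiased samples. We give a one-pass algorithm, Disc-Oja, that stores $\tilde O(d)$ numbers and returns an eigenpair with backward error $\tilde O(1/\sqrt n)$. This is the optimal rate even with unlimited memory. The guarantee needs no symmetry, definiteness, invertibility, diagonalizability or eigengap, and it extends to all holomorphic nonlinear eigenproblems. We also show that Oja's algorithm and its relatives cannot reach this rate: even for $B=I$, a method that never multiplies by adjoint samples needs $\tilde\Omega(\varepsilon^{-3})$ products to reach backward error $\varepsilon$. The main tool is a lifting of logarithmic size that tests a whole disc for approximate eigenvalues through one singular value.

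## 1 Introduction

Many spectral methods solve $Av=\lambda Bv$ for matrices $A=\mathbb E A_t$ and $B=\mathbb E B_t$ that are known only through samples. In principal component analysis (PCA) and canonical correlation analysis (CCA), $A$ is symmetric and $B$ is positive definite. This structure is lost as soon as the data have a direction in time. For example, dynamic mode decomposition (DMD) takes $A$ to be a time-lagged covariance, which is generally non-symmetric for irreversible dynamics.

Offline, the loss of symmetry causes no statistical difficulty. For bounded samples, the empirical means are within $O(\sqrt{\log(2d)/n})$ of $A$ and $B$. Their eigenpairs are therefore exact for a problem that close to the true one. The price is $d^2$ memory.

For PCA, Oja's algorithm [1] needs only linear memory. Bhatia, Pacchiano, Flammarion, Bartlett and Jordan [2] extended it to symmetric definite pairs $(A,B)$ with an eigengap. Their algorithm, Gen-Oja, couples Oja's update to a second, faster sequence. Although $B^{-1}A$ is non-symmetric in their setting, it is similar to a symmetric matrix.

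For a general pair there is no Rayleigh quotient to climb, and transient growth can amplify the sampling noise. One could instead look for a point $z$ where $A-zB$ is nearly singular. Done directly, this means trying a grid of $\varepsilon^{-2}$ points and spending about $\varepsilon^{-4}$ samples on the normal equations at each. So we ask:

> *Can every eigenvalue problem be solved from a stream, in nearly linear memory, as accurately as it can be solved offline?*

We show that it can.

**Main Result (informal).** For any pair $(A,B)$, one pass over $\tilde O(1/\varepsilon^2)$ samples with $\tilde O(d)$ memory yields an exact eigenpair of a pair within distance $\varepsilon$ of $(A,B)$. The search can be directed to any region of the complex plane, and the same holds for nonlinear eigenproblems. The sample size is optimal up to logarithms. Methods of Oja's type need $\tilde\Omega(1/\varepsilon^3)$ matrix-vector products for the same task.

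**Notation.** Vectors and matrices are complex, $\|\cdot\|$ is the Euclidean or operator norm, and $\sigma_{\min}$ is the smallest singular value. We write $D(c,r)$ for a closed disc and $aD$ for the concentric disc with $a$ times the radius. The letters $C,c_0$ denote absolute constants. The symbols $\tilde O,\tilde\Omega$ hide powers of logarithms of the problem parameters.

## 2 Problem Statement

Let $U\subset\mathbb C$ be open. We observe i.i.d. random holomorphic functions $T_1,T_2,\ldots:U\to\mathbb C^{d\times d}$ with mean $T$. The main example is a *pencil*, $T_t(z)=A_t-zB_t$. Polynomial and delay eigenproblems are further examples [3]. Put
$$\sigma(z)=\sigma_{\min}(T(z)),\qquad \sigma(D)=\min_{z\in D}\sigma(z).$$
An eigenvalue is a zero of $\sigma$. We call $(\lambda,v)$ an *$\varepsilon$-eigenpair* if
$$\|v\|=1,\qquad \|T(\lambda)v\|\le\varepsilon .$$
This is the usual backward error. With $r=T(\lambda)v$, the pair is exact for $T-rv^*$.

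Given a compact search region $\Omega\subset U$, **the task** is to return an $\varepsilon$-eigenpair with $\lambda\in U$. The answer "none" is allowed only when $\Omega$ contains no eigenvalue.

The size of the search is measured by
$$W=W(\Omega,U)=\text{the least number of discs }D_i\text{ that cover }\Omega\text{ and satisfy }6D_i\subset U.$$
This number is scale invariant and does not involve $T$ or $\varepsilon$. It is $O(1)$ for a disc inside the concentric open disc of twice the radius.

Our algorithm uses a sample only by applying its Taylor coefficients, and their adjoints, to vectors. As in [2], upper bounds assume exact arithmetic and count stored numbers.

## 3 Related Work

**Streaming PCA and CCA.** Jain et al. [4] proved sharp bounds for Oja's algorithm under an eigengap. Gap-free bounds are due to Allen-Zhu and Li [5] and, for updates of arbitrary rank, to Gu et al. [6]. Streaming methods for CCA and symmetric definite pencils appear in [2, 7, 8]. All of these results concern problems with a real spectrum and an orthogonal eigenbasis in a suitable inner product. Our analysis of the slow sequence uses the random matrix product viewpoint of [4].

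**Non-Hermitian problems.** Streaming versions of DMD keep a $d\times d$ matrix or rely on low-rank compression [9, 10]. We know of no earlier guarantee at the offline rate in nearly linear memory for arbitrary matrices, even when $B=I$.

Several of our ingredients are classical. Locating roots by subdivision goes back to Weyl [11]. Related searches for eigenvalues appear in [12, 13], with costs governed by eigenvector or Jordan condition numbers. Block Toeplitz matrices of Taylor coefficients describe Jordan chains [14], and the pseudospectrum of a Jordan block fills a disc exponentially fast [15]. Lemma 1 combines these two facts into a test that involves no condition number. Our fast sequence combines an auxiliary iterate as in gradient temporal-difference learning [16] with the random stopping of von Neumann and Ulam [17].

**Lower bounds.** Dereziński, Epperly and Meyer [18] separate algorithms with and without the transpose for noiseless linear systems. The separation in Theorem 3 is driven by sampling noise. Its proof starts from the standard reduction of adaptive queries to Krylov spaces by a random rotation, as in [19]. Theorem 2(b) embeds Shamir's hide-and-seek problem [20] and follows his information argument.

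## 4 Disc-Oja

Assume that the samples are scaled so that the bound $R$ in (A2) below equals 1. For $0<\varepsilon\le1$ and $0<\delta\le1/2$, set
$$\gamma=\frac{\varepsilon}{102},\quad J=\Big\lceil\log_2\frac{100}\gamma\Big\rceil,\quad \tau=\frac1{100J},\quad k=\Big\lceil\log_2\frac2{\gamma\tau}\Big\rceil,\quad \ell=\log\frac{2dW}{\varepsilon\delta}.$$

**Lifting a disc.** For $D=D(c,r)\subset U$, expand $T(c+rw)=\sum_jT^{(j)}w^j$. The *lift* of $T$ on $D$ is the $dk\times dk$ matrix $L$ given by
$$(Lx)_j=\sum_{i\le j}T^{(j-i)}x_i,\qquad 0\le j<k .$$
The lift $L_t$ of $T_t$ is an unbiased sample of $L$. For a pencil,
$$(L_tx)_j=(A_t-cB_t)x_j-rB_tx_{j-1},\qquad x_{-1}=0.$$
Applying $L_t$ or $L_t^*$ then costs $O(k)$ matrix-vector products. We will see that $\sigma_{\min}(L)$ detects approximate eigenvalues anywhere in $\frac12D$.

**Two time scales.** To estimate a smallest singular value, we couple a fast oscillator to a slow Oja update. The fast step with step size $\eta$ is the simultaneous update
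$$(x,y)\leftarrow(x-\eta L_t^*y,\ \ y+\eta L_tx).\tag{1}$$
Its generator is skew-Hermitian for every sample, so there is no transient growth.

> **Algorithm 1: Probe.** Input: a stream of $p\times p$ matrices $L_t$ and a tolerance $\tau'$.
>
> Set $S=\lceil C\log^2(2p)/\tau'^2\rceil$ and $\beta=1/(200\sqrt S)$. Draw $v_0$ uniformly from the unit sphere. For $s=1,\dots,S$:
>
> 1. Draw $N$ from the geometric law on $\{0,1,\dots\}$ with mean $2/\gamma^2$.
> 2. From $(v_{s-1},0)$, take $N$ steps of (1) with $\eta=\gamma/2$ and fresh samples. Call the first component of the result $\hat x_s$.
> 3. Set $v_s=(v_{s-1}+\beta \hat x_s)/\|v_{s-1}+\beta \hat x_s\|$.
>
> Output $\hat\mu=\frac1S\sum_s\operatorname{Re}v_{s-1}^*\hat x_s$ and one of $v_0,\dots,v_{S-1}$, whose index is drawn uniformly in advance.

Each run is allotted $\lceil200S/\gamma^2\rceil$ samples and returns arbitrary values if it exhausts them. A zero vector is normalized to a fixed unit vector. The *score* of a disc is the median of $\hat\mu$ over $\lceil C\ell\rceil$ independent runs on its lift.

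**Zooming in.** The full algorithm repeatedly halves a disc of high score.

> **Algorithm 2: Disc-Oja.** Input: a cover $D_1,\dots,D_W$ of $\Omega$ and an integer $m\ge1$.
>
> 1. *Screen.* Score the discs $2D_i$ with tolerance $1/100$, running $m$ at a time on the same samples. If all scores are below $0.97$, return "none". Otherwise let $E_0$ be one of these discs with score at least $0.97$.
> 2. *Zoom.* For $j=0,\dots,J-1$, cover $E_j=D(c_j,r_j)$ by at most 81 discs of radius $r_j/4$ centered in $E_j$. Score their doubles with tolerance $\tau$. Let $E_{j+1}$ be the double with the highest score.
> 3. *Extract.* Put $\lambda=c_J$ and $L_t=T_t(\lambda)$. Run Probe with tolerance $1/100$ to obtain a vector $v$. From $(x_0,y_0)=(v,0)$, take $n_0=\lceil100/\gamma^2\rceil$ steps of (1) with $\eta=1/(4\gamma n_0)$. The normalized average of $x_0,\dots,x_{n_0-1}$ is a candidate $\hat v$.
> 4. *Check.* Estimate $\|T(\lambda)\hat v\|$ by the median norm of $\lceil C\ell\rceil$ averages, each of $\lceil4/\gamma^2\rceil$ fresh vectors $T_t(\lambda)\hat v$. If the estimate is at most $101\gamma$, return $(\lambda,\hat v)$. Otherwise repeat Steps 3 and 4, at most $\lceil C\ell\rceil$ times.

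## 5 Main Theorem

We make two assumptions.

- **(A1)** The $T_t$ are i.i.d. and holomorphic on $U$, with mean $T$.
- **(A2)** For every $z\in U$, both $\mathbb E\,T_t(z)^*T_t(z)$ and $\mathbb E\,T_t(z)T_t(z)^*$ have norm at most $R^2$.

**Theorem 1 (Main Result).** *Assume (A1) and (A2). Let $0<\varepsilon\le R$, $0<\delta\le1/2$, $m\ge1$ and $\ell=\log(2dWR/(\varepsilon\delta))$. Disc-Oja stores $O(md\ell)$ numbers and makes one pass over*
$$n\le C\,\frac{R^2}{\varepsilon^2}\Big(\ell^6+\frac Wm\,\ell^3\Big)$$
*samples. With probability at least $1-\delta$, one of the following holds:*

1. *It returns an $\varepsilon$-eigenpair with $\lambda\in U$.*
2. *It returns "none", and $\sigma(z)>\varepsilon/1020$ for all $z\in\Omega$.*

In statements about pencils, $R^2$ bounds the norms of $\mathbb EA_t^*A_t$, $\mathbb EA_tA_t^*$, $\mathbb EB_t^*B_t$ and $\mathbb EB_tB_t^*$. Then (A2) holds on $|z|\le2$ with $3R$ in place of $R$.

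**Corollary 1.** *For every pencil, $\tilde O(R^2/\varepsilon^2)$ samples and $\tilde O(d)$ memory suffice to find, with probability $1-\delta$, an exact eigenpair of a pencil $(A',B')$ with $\|A'-A\|+\|B'-B\|\le\varepsilon$. The eigenvalue may be infinite.*

*Proof.* The homogeneous polynomial $\det(bA-aB)$ has a nonzero root $(a,b)$. Hence $A-zB$ or $B-zA$ is singular at some point of $\Omega=D(0,1)$. Apply Theorem 1 to both, with $U=\{|z|<2\}$, $m=1$ and failure probability $\delta/2$. ∎

**Comparison with offline methods.** Part (a) of the next theorem shows that the rate is optimal. It also shows that backward error is the natural guarantee at every pencil: the output could be the exact truth as far as $c_0/\varepsilon^2$ samples can tell. Part (b) shows that the term $W/m$ is necessary.

**Theorem 2.** *Let $0<\varepsilon\le1/6$.*

*(a) Finding an $\varepsilon$-eigenpair with probability $2/3$ takes $\Omega(\varepsilon^{-2})$ samples in the worst case, with any amount of memory. Moreover, let $\|A\|,\|B\|\le1/2$, and let $(\lambda,v)$ be any $\varepsilon$-eigenpair of $A-zB$. There are two sampling laws with $\|A_t\|,\|B_t\|\le1$, one with mean $(A,B)$ and one for which $(\lambda,v)$ is exact, that cannot be distinguished with probability $2/3$ from fewer than $1/(18\varepsilon^2)$ samples.*

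*(b) Let $K\geq 1$ be an integer, $\Omega$ the unit circle and $U=\{|z|<1+1/K\}$, so that $W=\Theta(K)$. Suppose a one-pass algorithm with $b$ bits of memory solves the task with probability $2/3$ for all random matrix polynomials of degree less than $K$ satisfying (A2) with $R=4$. Then*
$$nb\ge \frac{Kd}{36\varepsilon^2}.$$

For $m\le W$, the product of samples and memory in Theorem 1 is $\tilde O(WdR^2/\varepsilon^2)$. This matches (b), up to logarithms and the distinction between numbers and bits.

**Comparison with Oja's algorithm.** Call an algorithm *adjoint-free* if it learns about the samples only through products $A_tv$ and $B_tv$ with adaptively chosen vectors. It may revisit samples and use unlimited memory. Oja's algorithm, Gen-Oja, and their block, momentum and averaged versions are adjoint-free.

**Theorem 3.** *For every small enough $\varepsilon$ there is a dimension $d=\mathrm{poly}(1/\varepsilon)$ with the following property. Suppose an adjoint-free algorithm finds an $\varepsilon$-eigenpair with probability $1/10$ for every $d\times d$ pencil with $B_t=I$ and $R=3$. Then it uses at least*
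$$\frac{c_0}{\varepsilon^{3}\log^{2}(1/\varepsilon)}$$
*products in the worst case.*

On the same problems, Disc-Oja uses $\tilde O(\varepsilon^{-2})$ products in total.

## 6 Proof Sketch

The proof of Theorem 1 has a deterministic part and a stochastic part. Complete proofs are in the appendices. We take $R=1$ throughout.

**Testing a disc with one singular value.**

**Lemma 1.** *The lift $L$ of $T$ on a disc $D\subset U$ satisfies*
$$\sigma(D)\le\sigma_{\min}(L)\le\sigma(\tfrac12D)+2^{1-k}.$$
*Its samples satisfy*
$$\mathbb EL_t=L,\qquad\mathbb EL_t^*L_t\preceq I,\qquad\mathbb EL_tL_t^*\preceq I.\tag2$$

The error is exponentially small in $k$, so $k=O(\log(2/\varepsilon))$ blocks replace the whole grid. Also, neither inequality loses a multiplicative constant. This matters because the lemma is applied $J$ times in succession.

**Analysis of the two time scales.** Let $L_t$ be any i.i.d. square matrices satisfying (2). Put
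$$\varphi(s)=\frac1{1+s^2/\gamma^2},\qquad M=(I+L^*L/\gamma^2)^{-1},\qquad \mu=\|M\|=\varphi(\sigma_{\min}(L)).$$

**Lemma 2.** *In Probe with no limit on the number of samples, $\hat x_s=F_sv_{s-1}$ for i.i.d. matrices $F_s$ with $\mathbb EF_s=M$, $\mathbb EF_s^*F_s\preceq2I$ and $\mathbb EF_sF_s^*\preceq2I$.*

The fast sequence thus turns $O(\gamma^{-2})$ samples into one unbiased sample of a positive definite matrix, with constant variance. The slow sequence only has to solve a PCA problem to low accuracy.

**Lemma 3.** *With probability at least $0.9$, Probe finishes, $|\hat\mu-\mu|\le\tau'$, and $\frac1S\sum_sv_{s-1}^*Mv_{s-1}\ge\mu-\tau'$.*

A good Rayleigh quotient for $M$ does not by itself make $\|Lv\|$ small. Averaging the oscillator does, because the residuals telescope.

**Lemma 4.** *If $\varphi(\sigma(\lambda))\ge0.92$, then each candidate in Step 3 satisfies $\|T(\lambda)\hat v\|\le100\gamma$ with probability at least $1/2$.*

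**Why adjoints are needed.** The hard matrix in Theorem 3 has two parts. A long cyclic shift forces the algorithm to build polynomials in $A$ of degree about $1/\varepsilon$. Short Jordan blocks amplify fresh noise by about $1/\varepsilon$, so that each unit of degree costs about $1/\varepsilon^2$ products.

## 7 Application to Principal Eigenvectors and DMD

Rank the eigenvalues of a pencil by $g(z)=\operatorname{Re}z$ or by $g(z)=|z|$. We search the unit disc, which is a matter of scaling $B$.

**Theorem 4.** *Suppose that $A-zB$ has an eigenvalue in $D(0,1)$, and let $\lambda_1$ maximize $g$ among these eigenvalues. Let $0<\Delta\le1$ and $m\ge1$. Put $\chi=1+1/(m\Delta)$, or $\chi=1$ if $\lambda_1$ is known to be real. The following can be achieved in one pass with $\tilde O(md)$ memory and probability $1-\delta$.*

*(a) With no further assumption, $\tilde O(\chi R^2/\varepsilon^2)$ samples give an $\varepsilon$-eigenpair with $|\lambda|<2$ and $g(\lambda)\ge g(\lambda_1)-\Delta$.*

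*(b) Suppose that $\lambda_1$ is algebraically simple, with unit eigenvector $u_1$, and that all other finite eigenvalues satisfy $g\le g(\lambda_1)-\Delta$. Let*
$$\zeta=\min\{\sigma(z):\ |z|\le2,\ g(z)\ge g(\lambda_1)-\Delta/2,\ |z-\lambda_1|\ge\Delta/2\}>0 .$$
*Given $\Delta$ and $\zeta$, once $n$ exceeds a burn-in of $\tilde O(\chi R^2/\zeta^2)$ samples, the output satisfies*
$$\sin^2(u_1,v)=\tilde O\Big(\frac{R^2}{\zeta^2n}\Big),\qquad|\lambda-\lambda_1|^2=\tilde O\Big(\frac{\Delta^2R^2}{\zeta^2n}\Big).$$

Three cases illustrate the theorem.

- **PCA.** For Hermitian $A$ and $B=I$, we have $\zeta=\Delta/2$ and $\chi=1$. This gives the familiar rate $\tilde O(R^2/(\Delta^2n))$.
- **CCA.** For Hermitian $A$ and $B\succeq\mu_BI\succ0$, write $A-zB=B^{1/2}(B^{-1/2}AB^{-1/2}-z)B^{1/2}$. Then $\zeta\ge\mu_B\Delta/2$ and $\chi=1$. We recover the $\tilde O(1/n)$ rate of [2], with logarithmic dependence on $d$.
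- **DMD.** Let $(X_t,X_t')$ be independent transitions of a stationary process, and let $\psi$ be a feature map with $\|\psi\|^2\le R$. Extended DMD [21] uses $A_t=\psi(X_t)\psi(X'_t)^*$ and $B_t=\psi(X_t)\psi(X_t)^*$. If $B\succ0$, the Cauchy–Schwarz inequality puts all eigenvalues in the unit disc. Under the gap condition in (b), we obtain the dominant mode at rate $\tilde O(1/n)$ without assuming reversibility. With $m=1$, the memory and the time per sample are both $\tilde O(d)$.

## 8 Conclusion

Streaming eigenvalue computation at the offline rate does not require symmetry. It does require access to adjoint samples when few products are taken per sample.

One question is left open. To select the principal eigenvalue when it is not known to be real, we pay a factor $1/\Delta$ in either memory or burn-in. Theorem 2(b) shows that such a cost for searching near a boundary is unavoidable for matrix polynomials of high degree. We do not know whether it is unavoidable for pencils. We have also made no attempt to optimize the logarithmic factors.

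## References

[1] E. Oja. Simplified neuron model as a principal component analyzer. *J. Math. Biology*, 1982.

[2] K. Bhatia, A. Pacchiano, N. Flammarion, P. L. Bartlett, M. I. Jordan. Gen-Oja: A two-time-scale approach for streaming CCA. arXiv:1811.08393.

[3] S. Güttel, F. Tisseur. The nonlinear eigenvalue problem. *Acta Numerica*, 2017.

[4] P. Jain, C. Jin, S. Kakade, P. Netrapalli, A. Sidford. Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*, 2016.

[5] Z. Allen-Zhu, Y. Li. First efficient convergence for streaming k-PCA. *FOCS*, 2017.

[6] A. Gu, S. Kumar, K. Tian, C. Yang. Gap-free streaming PCA beyond rank-one updates. arXiv:2609.26508.

[7] C. Gao, D. Garber, N. Srebro, J. Wang, W. Wang. Stochastic canonical correlation analysis. arXiv:1702.06533.

[8] C. J. Li, M. I. Jordan. Nonconvex stochastic scaled-gradient descent and generalized eigenvector problems. arXiv:2112.14738.

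[9] M. Hemati, M. Williams, C. Rowley. Dynamic mode decomposition for large and streaming datasets. *Physics of Fluids*, 2014.

[10] H. Zhang, C. Rowley, E. Deem, L. Cattafesta. Online dynamic mode decomposition for time-varying systems. *SIAM J. Appl. Dyn. Syst.*, 2019.

[11] H. Weyl. Randbemerkungen zu Hauptproblemen der Mathematik. *Math. Z.*, 1924.

[12] J. Banks, J. Garza-Vargas, N. Srivastava. Global convergence of Hessenberg shifted QR III. Preprint, 2022.

[13] X.-M. Zhang, Y. Zhang, W. He, X. Yuan. Exponential quantum advantages for practical non-Hermitian eigenproblems. Preprint, 2024.

[14] I. Gohberg, P. Lancaster, L. Rodman. *Matrix Polynomials*. Academic Press, 1982.

[15] L. Reichel, L. N. Trefethen. Eigenvalues and pseudo-eigenvalues of Toeplitz matrices. *Linear Algebra Appl.*, 1992.

[16] R. Sutton, C. Szepesvári, H. Maei. A convergent O(n) temporal-difference algorithm for off-policy learning with linear function approximation. *NIPS*, 2008.

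[17] G. Forsythe, R. Leibler. Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.*, 1950.

[18] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of Ax = b. arXiv:2602.04842.

[19] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

[20] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. arXiv:1311.3494.

[21] M. Williams, I. Kevrekidis, C. Rowley. A data-driven approximation of the Koopman operator. *J. Nonlinear Sci.*, 2015.

[22] M. I. Gil'. *Operator Functions and Localization of Spectra*. Springer, 2003.

## Appendix A: Proof of Lemma 1

By (A2) and the theorems of Fubini and Morera, $T$ is holomorphic with $\|T\|\le1$. Cauchy's formula for the Taylor coefficients gives $\mathbb EL_t=L$.

Write $\tilde T(w)=T(c+rw)$, and define $\tilde T_t$ likewise. Identify $x\in\mathbb C^{dk}$ with the polynomial $\sum_{j<k}x_jw^j$. Its Euclidean norm is its $L^2$ norm under the uniform probability measure on the unit circle. Let $P$ be the orthogonal projection of $L^2$ onto polynomials of degree less than $k$. Then
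$$L_tx=P(\tilde T_tx),\qquad L_t^*x=P(\tilde T_t^*x).$$
Dropping $P$ and applying (A2) at each point of the circle proves (2).

**Lower bound.** Suppose $\sigma(D)>0$. Then $\tilde T^{-1}$ is holomorphic near the closed unit disc, and its norm on that disc is at most $1/\sigma(D)$. The function $\tilde Tx-Lx$ vanishes to order $k$ at the origin. So does its product with $\tilde T^{-1}$. Hence $x=P(\tilde T^{-1}Lx)$, which gives $\|x\|\le\|Lx\|/\sigma(D)$.

**Upper bound.** Let $\sigma_0=\sigma(\frac12D)\le1$. Choose $|a|\le1/2$ and a unit vector $y$ with $\|\tilde T(a)^*y\|=\sigma_0$. Let
$$e(w)=\frac{\sqrt{1-|a|^2}}{1-\bar aw}.$$
Then $\|e\|=1$ and $\|e-Pe\|=|a|^k\le2^{-k}$. For a polynomial $x$ of degree less than $k$ and unit norm, Cauchy's formula gives
$$|\langle\tilde Tx,ey\rangle|=\sqrt{1-|a|^2}\,|y^*\tilde T(a)x(a)|\le\sigma_0\sqrt{1-|a|^2}\,\|x(a)\|\le\sigma_0 .$$
The last step is the Cauchy–Schwarz inequality. Since $\|\tilde Tx\|\le1$,
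$$|\langle Lx,(Pe)y\rangle|=|\langle\tilde Tx,(Pe)y\rangle|\le\sigma_0+2^{-k}.$$
Therefore $\|L^*((Pe)y)\|\le\sigma_0+2^{-k}$. Because $L$ is square,
$$\sigma_{\min}(L)=\sigma_{\min}(L^*)\le\frac{\sigma_0+2^{-k}}{\sqrt{1-4^{-k}}}\le\sigma_0+2^{1-k}.\qquad∎$$

## Appendix B: Controlling the Fast and Slow Sequences

Let
$$G_t=\begin{pmatrix}0&-L_t^*\\L_t&0\end{pmatrix},\qquad G=\mathbb EG_t .$$
Step (1) multiplies $(x,y)$ by $I+\eta G_t$. Since $G_t^*=-G_t$,
$$(I+\eta G_t)^*(I+\eta G_t)=(I+\eta G_t)(I+\eta G_t)^*=I+\eta^2\operatorname{diag}(L_t^*L_t,L_tL_t^*).$$
By (2) and independence, a product $Q_j$ of $j$ such factors satisfies
$$\mathbb EQ_j=(I+\eta G)^j,\qquad\mathbb EQ_j^*Q_j\preceq(1+\eta^2)^jI,\qquad\mathbb EQ_jQ_j^*\preceq(1+\eta^2)^jI.\tag3$$

**Proof of Lemma 2.** The matrix $F_s$ is distributed as the upper left block of $Q_N$. A geometric variable with mean $\nu$ satisfies $\mathbb Ez^N=(1-\nu(z-1))^{-1}$ for $|z|<1+1/\nu$. Here $\nu\eta^2=1/2$ and $\nu\eta=1/\gamma$.

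Thus $\mathbb E(1+\eta^2)^N=2$, and (3) gives both second moment bounds. It also gives absolute convergence in
$$\mathbb EQ_N=(I-G/\gamma)^{-1}=(I+G/\gamma)(I-G^2/\gamma^2)^{-1}.$$
Since $-G^2=\operatorname{diag}(L^*L,LL^*)$, the upper left block is $M$. ∎

**Proof of Lemma 3.** A run needs $2S/\gamma^2$ samples on average, so it exceeds its allotment with probability at most $0.01$. We analyze the run without this limit.

Write $v_0=g_0/\|g_0\|$ with $g_0$ a standard complex Gaussian vector. Let $g_s=(I+\beta F_s)g_{s-1}$ and $\theta=1+\beta\mu$. By Lemma 2,
$$\mathbb E(I+\beta F_s)(I+\beta F_s)^*\preceq(1+2\beta\mu+2\beta^2)I\preceq\theta^2(1+2\beta^2)I .$$
By induction, $\mathbb Eg_sg_s^*\preceq\theta^{2s}(1+2\beta^2)^sI$.

Let $u$ be a top unit eigenvector of $M$. Then $a_s=\theta^{-s}u^*g_s$ is a martingale, and
$$\mathbb E|a_S-a_0|^2=\mathbb E|a_S|^2-1\le e^{2\beta^2S}-1\le6\cdot10^{-5}.$$

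Put $\bar\mu=\frac1S\sum_sv_{s-1}^*Mv_{s-1}$, so that $\bar\mu\le\mu$. The difference $\hat\mu-\bar\mu$ is an average of $S$ martingale differences of variance at most 2. Also, $|a_0|^2$ is exponential with mean 1. Together with the inequalities of Markov and Chebyshev, this gives the following bounds.

| Event | Failure probability at most |
|---|---|
| $\lvert a_0\rvert\ge0.2$ | $0.04$ |
| $\lvert a_S-a_0\rvert\le0.1$ | $0.006$ |
| $\lVert g_0\rVert^2\le100p$ | $0.01$ |
| $\sum_s\lVert\hat x_s\rVert^2\le200S$ | $0.01$ |
| $\lvert\hat\mu-\bar\mu\rvert\le15/\sqrt S$ | $0.01$ |

So with probability above $0.9$, all five events hold and the run finishes. In that case $\|g_S\|\ge\theta^S/10$, and in particular no $g_s$ vanishes. Using $\log\theta\ge\beta\mu-\beta^2/2$, we get
$$2S\beta\mu-S\beta^2-\log(10^4p)\le\log\frac{\|g_S\|^2}{\|g_0\|^2}=\sum_s\log\|v_{s-1}+\beta\hat x_s\|^2\le2S\beta\hat\mu+200S\beta^2 .$$
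Hence $\hat\mu\ge\mu-(1+100\log(10^4p))/\sqrt S$. Combine this with $\bar\mu\le\mu$ and the fifth event. Both claims follow when the constant in $S$ is large enough. ∎

**Proof of Lemma 4.** Here $L=T(\lambda)$ and $\mu\ge0.92$. On the event of Lemma 3, the nonnegative numbers $1-v_{s-1}^*Mv_{s-1}$ have average at most $0.09$. By Markov's inequality, the selected vector satisfies $1-v^*Mv\le1/4$ with probability at least $0.9\cdot0.64$. Fix such a $v$.

Let $\Pi$ project onto the right singular vectors of $L$ with singular value at most $\gamma$. Since $I-M\succeq\frac12(I-\Pi)$, we have $\|\Pi v\|^2\ge1/2$. The unit vector $q=\Pi v/\|\Pi v\|$ therefore satisfies $q^*v\ge0.707$ and $\|Lq\|\le\gamma$.

Let $\xi_t=(x_t,y_t)$ be the iterates of Step 3, and let $\bar x$ be the average of $x_0,\dots,x_{n_0-1}$. We have $n_0\eta^2\le1/1600$. We also have $\|\mathbb E\xi_t\|\ge1$, because $G$ is skew-Hermitian. So (3) gives, for $t\le n_0$,
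$$\mathbb E\|\xi_t\|^2\le1+\tfrac1{1500},\qquad\mathbb E\|\xi_t-\mathbb E\xi_t\|^2\le\tfrac1{1500}.$$

*The average is not small.* From $\mathbb Ex_t-\mathbb Ex_{t-1}=-\eta L^*\mathbb Ey_{t-1}$, we get
$$|q^*(\mathbb Ex_t-v)|\le1.001\,n_0\eta\gamma\le0.251 .$$
Thus $\|\mathbb E\bar x\|\ge0.45$. By convexity, $\mathbb E\|\bar x-\mathbb E\bar x\|^2\le1/1500$. So $\|\bar x\|\ge1/4$ except with probability $1/60$.

*Its residual is small.* Summing the updates of $y$ gives
$$L\bar x=\frac{y_{n_0}}{n_0\eta}-\frac1{n_0}\sum_{t=1}^{n_0}(L_t-L)x_{t-1}.$$
The terms of the sum are martingale differences. Hence
$$(\mathbb E\|L\bar x\|^2)^{1/2}\le1.001(4\gamma+n_0^{-1/2})\le4.2\gamma .$$
So $\|L\bar x\|\le25\gamma$ except with probability $0.03$.

Altogether, $\|L\hat v\|\le100\gamma$ with probability at least $0.9\cdot0.64\cdot0.95>1/2$. ∎

## Appendix C: Proof of Theorem 1

Scale so that $R=1$, and put $\Phi(D)=\varphi(\sigma(D))$. The function $\varphi$ is decreasing and $(1/\gamma)$-Lipschitz on $[0,\infty)$, and $2^{1-k}/\gamma\le\tau$.

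The algorithm computes at most $W+81J$ scores. Each uses samples that are independent of the choice of its disc. Apply Lemma 1, Lemma 3, Hoeffding's inequality for the medians, and a union bound. With probability at least $1-\delta/2$, every score computed with a tolerance $\tau'\in\{\tau,1/100\}$ satisfies
$$\Phi(\tfrac12D)-2\tau'\le\operatorname{score}(D)\le\Phi(D)+\tau'.\tag4$$
Assume this event.

**Screening.** Suppose that $\sigma(z)\le\gamma/10=\varepsilon/1020$ for some $z\in\Omega$. Then $\Phi(D_i)\ge0.99$ for some $i$, so $2D_i$ scores at least $0.97$. This proves the claim about the answer "none". Whenever $E_0$ is selected, (4) gives $\Phi(E_0)\ge0.96$.

**Zooming.** A maximal $(r_j/4)$-separated subset of $E_j$ has at most 81 points, by comparison of areas. It provides the centers for Step 2. Since $r_j=2^{-j}r_0$ and each new center lies in $E_j$, every scored disc lies in $2E_0$. Moreover, $3E_0=6D_i\subset U$.

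One of the covering discs contains a minimizer of $\sigma$ on $E_j$. By (4), its double scores at least $\Phi(E_j)-2\tau$. Hence $\Phi(E_{j+1})\ge\Phi(E_j)-3\tau$, and so $\Phi(E_J)\ge0.93$.

Cauchy's estimate gives $\|T'\|\le1/r_0$ on $2E_0$. Thus
$$\sigma(c_J)\le\sigma(E_J)+2^{-J}\le\sigma(E_J)+\gamma/100,$$
and $\varphi(\sigma(\lambda))\ge0.92$.

**Extraction.** By Chebyshev's inequality, each average in Step 4 is within $\gamma$ of $T(\lambda)\hat v$ with probability at least $3/4$. Combine this with Lemma 4 and Hoeffding's inequality. With probability at least $1-\delta/2$, all residual estimates are accurate to within $\gamma$ and some candidate is accepted. An accepted candidate then has residual at most $102\gamma=\varepsilon$.

**Cost.** A score with tolerance $\tau'$ uses $O(\ell^3/(\tau'\gamma)^2)$ samples, and $J,k=O(\ell)$. Screening uses $O(\lceil W/m\rceil\ell^3/\gamma^2)$ samples. Zooming uses $O(J^3\ell^3/\gamma^2)$, and the last two steps use $O(\ell^3/\gamma^2)$. Each score in progress stores $O(1)$ vectors in $\mathbb C^{dk}$ and $O(\ell)$ scalars. ∎

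## Appendix D: Proof of Theorem 4

**Part (a).** For $a\in[-1,1]$, let
$$\Omega_a=\{|z|\le1,\ g(z)\ge a\},\qquad U_a=\{|z|<2,\ g(z)>a-\Delta/2\}.$$
Split $\Omega_a$ into the $O(\log(2/\Delta))$ layers
$$2^{i-1}\Delta\le g(z)-a+\Delta/2<2^i\Delta,\qquad i\ge0.$$
Since $g$ is 1-Lipschitz, any disc $D$ of radius $\min(2^{i-1}\Delta,1)/7$ centered in layer $i$ satisfies $6D\subset U_a$. The layer lies in a strip or annulus of width $2^{i-1}\Delta$. So $O(1+2^{-i}/\Delta)$ such discs cover it, and $W(\Omega_a,U_a)=O(1/\Delta)$.

If $\lambda_1$ is known to be real, replace $\Omega_a$ by $\Omega_a\cap\mathbb R$. Each layer then needs $O(1)$ discs, and $W=O(\log(2/\Delta))$.

Now bisect on $a$, using Theorem 1 with fresh samples at each call. Start with $a_-=-1$ and $a_+=1$. The call at $a_-$ returns a pair. If the call at the midpoint returns a pair, keep that pair and move $a_-$ to the midpoint. Otherwise move $a_+$ there.

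Throughout, $g(\lambda_1)\le a_+$, and the stored pair satisfies $g(\lambda)>a_--\Delta/2$. Stop when $a_+-a_-\le\Delta/2$. A union bound over the $O(\log(2/\Delta))$ calls proves (a).

**Part (b).** We first convert backward error into forward error on $D=D(\lambda_1,\Delta/2)$. The only singularity of $T^{-1}$ in $D$ is a simple pole at $\lambda_1$. Its residue $Z$ satisfies $T(\lambda_1)Z=0$, so the range of $Z$ is spanned by $u_1$.

On $\partial D$ we have $\|T^{-1}\|\le1/\zeta$, and therefore $\|Z\|\le\Delta/(2\zeta)$. By the maximum principle,
$$Q(z)=T(z)^{-1}-\frac{Z}{z-\lambda_1}$$
has norm at most $2/\zeta$ on $D$. Also, $(I-u_1u_1^*)Q(z)T(z)=I-u_1u_1^*$ on $D$, including at $\lambda_1$ by continuity.

Let $(\lambda,v)$ be an $\varepsilon$-eigenpair with $\lambda\in D$ and $\varepsilon\le\zeta/4$. Then
$$\sin(u_1,v)\le2\varepsilon/\zeta,\qquad|\lambda-\lambda_1|\le\Delta\varepsilon/\zeta .\tag5$$
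The first bound follows by applying the last identity to $v$. For $\lambda\ne\lambda_1$, the second follows from
$$1\le\varepsilon\|T(\lambda)^{-1}\|\le\frac{\varepsilon\Delta}{2\zeta|\lambda-\lambda_1|}+\frac12 .$$

Run (a) with accuracy $\zeta/8$ and with $\Delta/2$ in place of $\Delta$. By the definition of $\zeta$, its output $\lambda'$ lies in $D$. By (5), $|\lambda'-\lambda_1|\le\Delta/8$.

Spend the remaining samples on Theorem 1 with $\Omega=D(\lambda',\Delta/8)$ and $U=\{|z-\lambda'|<\Delta/4\}\subset D$. Here $\lambda_1\in\Omega$ and $W=O(1)$, so we obtain $\varepsilon=\tilde O(R/\sqrt n)$. The burn-in ensures $\varepsilon\le\zeta/4$, and (5) finishes the proof. ∎

## Appendix E: Proof of Theorem 2

By Pinsker's inequality, two laws that can be distinguished with probability $2/3$ have Kullback–Leibler divergence at least $2/9$. We also use $-\log(1-x)\le x+x^2$ for $|x|\le1/2$.

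**Part (a).** Take $d=1$, $B_t=1$, and $A_t$ a random sign with mean $0$ or $3\varepsilon$. An $\varepsilon$-eigenpair determines the mean, and the divergence per sample is at most $9\varepsilon^2$. This proves the first claim.

For the second, let $r=(A-\lambda B)v$. Take $B_t=B$ and $A_t=A+\xi_trv^*/(2\varepsilon)$, where $\xi_t$ is a random sign with mean $0$ or $-2\varepsilon$. The two means of $A_t$ are $A$ and $A-rv^*$. The divergence per sample is at most $4\varepsilon^2$.

**Part (b).** Let $\omega_1,\dots,\omega_K$ be the $K$-th roots of unity. Their Lagrange polynomials are $p_j(z)=\frac1K\sum_{a=0}^{K-1}(z/\omega_j)^a$. On $U$, Parseval's identity gives
$$\sum_j|p_j(z)|^2=\frac1K\sum_{a<K}|z|^{2a}\le e^2.$$
Put $\theta=2\varepsilon$. Let $T_t(z)$ be diagonal, with $i$-th entry $\theta+\sum_j\xi_{t,ij}\,p_j(z)$, where the $\xi_{t,ij}$ are independent signs. Consider the following laws.

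- Under $P_0$, all signs have mean zero. Then $T=\theta I$ has no $\varepsilon$-eigenpair, so the answer must be "none".
- Under $P_{ij}$, only the signs $\xi_{t,ij}$ are biased, with mean $-\theta$. Then $T(\omega_j)$ is singular, so the answer must not be "none".

In each case the entries have second moment at most $\theta^2(1+e)^2+e^2\le16$. So (A2) holds with $R=4$.

Let $Z_t$ be the memory state after $t$ samples, and put $a_{t,ij}=\mathbb E_0[\xi_{t,ij}\mid Z_{t-1},Z_t]$. The probability of a transition under $P_{ij}$ is its probability under $P_0$ times $1-\theta a_{t,ij}$. Since $\mathbb E_0a_{t,ij}=0$, the divergence between the two laws of the state sequence is
$$\sum_t\mathbb E_0[-\log(1-\theta a_{t,ij})]\le\theta^2\sum_t\mathbb E_0a_{t,ij}^2 .$$
Under $P_0$, Pinsker's inequality and the independence of the signs give
$$\sum_{i,j}\mathbb E_0a_{t,ij}^2\le2\sum_{i,j}I(\xi_{t,ij};Z_t\mid Z_{t-1})\le2I(\xi_t;Z_t\mid Z_{t-1})\le2b,$$
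where $I$ is mutual information. So for some $(i,j)$ the divergence is at most $2\theta^2nb/(Kd)$. It must be at least $2/9$, which proves the bound. ∎

## Appendix F: Proof of Theorem 3

Let $h$ be the largest integer with $2^{-h}/14>\varepsilon$, and put
$$n=\lfloor8^h/(100h^2)\rfloor-1.$$
We show that $n$ products do not suffice. Since $n=\Theta(\varepsilon^{-3}/\log^2(1/\varepsilon))$, this proves the theorem.

**The instance.** Let $a=\lceil(n+2)/h\rceil$ and $d_1=2ah$. Let $H$ be the direct sum of the cyclic shift on $\mathbb C^{ah}$ and $a$ copies of twice the nilpotent shift on $\mathbb C^h$. For a polynomial $p(z)=\sum_jp_jz^j$ of degree at most $n+1$,
$$\frac1{d_1}\|p(H)\|_F^2=\sum_jw_j|p_j|^2,\qquad w_j=\frac12+\frac{4^j}2\Big(1-\frac jh\Big)_+ .\tag6$$

Put $d_2=400(2n+1)^2d_1^2$, $d=d_1d_2$ and $A_0=H\otimes I_{d_2}$. Let $A=OA_0O^*$ for a Haar unitary $O$. The samples are $A_t=A+\Gamma_t$, where $\Gamma_t$ has independent complex Gaussian entries of variance $1/d$. Both second moments of $A_t$ have norm at most 5.

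Fix the algorithm's internal randomness. By linearity, we may assume that the vectors to which it applies any one sample are orthonormal. Its $t$-th query is then a unit vector $v_t$, and the reply is $y_t=Av_t+g_t$ with a fresh $g_t\sim\mathcal{CN}(0,I/d)$. Call its output $(\lambda,v_{n+1})$.

**Reduction to polynomials.** Let primes denote multiplication by $O^*$. Then $y_t'=A_0v_t'+g_t'$.

Reveal $O$ as the algorithm runs. Before query $t$, it is known as an isometry from $E'=O^*E$ onto $E=\operatorname{span}\{v_s,y_s:s<t\}$. Conditionally on the past, it is Haar distributed between the orthogonal complements.

Draw a fresh $f_t\sim\mathcal{CN}(0,I/d)$. If $v_t\notin E$, let $O^*$ map the normalized projection of $v_t$ on $E^\perp$ to the normalized projection of $f_t$ on $E'^\perp$. This has the correct conditional law. Next draw $g_t'$, which is a fresh Gaussian vector by rotation invariance, and reveal $Oy_t'$.

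This produces $2n+1$ independent Gaussian vectors $f_1,\dots,f_{n+1},g_1',\dots,g_n'$. For some random coefficients,
$$v_t'=\sum_{s<t}X_{ts}y_s'+\sum_{s\le t}Y_{ts}f_s,\qquad1\le t\le n+1 .\tag7$$
Regard $X$ as a strictly lower triangular matrix of order $n+1$.

List the Gaussian vectors as $\xi_1,\dots,\xi_{2n+1}$. Unrolling (7) gives $v_t'=\sum_iV_{ti}(A_0)\xi_i$, where $V(z)=\sum_jV_jz^j$ is a matrix polynomial of degree at most $n$. It satisfies $V(z)=zXV(z)+V_0$. The columns of $V_0$ that correspond to $g'_1,\dots,g'_n$ are the first $n$ columns of $X$, and the last column of $X$ is zero. Hence
$$V_{i+j}=X^jV_i,\qquad\|X^h\|_F\le\|V_{h-1}\|_F .\tag8$$

**A uniform norm comparison.** Reshape each $\xi_i$ into a $d_1\times d_2$ matrix, and stack these vertically into $\Xi$. Then
$$\mathbb E\|d_1\Xi\Xi^*-I\|_F^2=\frac{(2n+1)^2d_1^2}{d_2}=\frac1{400}.$$
So with probability at least $0.99$, $\frac12I\preceq d_1\Xi\Xi^*\preceq2I$. Assume this event from now on.

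Let $x(z)=\sum_jx_jz^j$ be any $\mathbb C^{2n+1}$-valued polynomial of degree at most $n+1$, with coordinates $x^{(i)}$. By (6),
$$\frac12\sum_jw_j\|x_j\|^2\le\Big\|\sum_ix^{(i)}(A_0)\xi_i\Big\|^2\le2\sum_jw_j\|x_j\|^2 .\tag9$$
This holds for all $x$ at once, so it applies to adaptively chosen coefficients.

**The effective degree is small.** Apply (9) to the rows of $V$, which represent unit vectors. This gives $\sum_jw_j\|V_j\|_F^2\le2(n+1)$. Put $q=\lceil2^h/h\rceil$. Using $w_j\ge1/2$, $w_{h-1}\ge4^{h-1}/(2h)$ and (8), we obtain
$$\sum_j\|V_j\|_F^2\le4(n+1),\qquad\|X^h\|_F^2\le16h(n+1)4^{-h}\le0.16\,q .$$

Every strictly lower triangular matrix $Z$ satisfies $\|Z^q\|_F^2\le\|Z\|_F^{2q}/q!$ (compare [22]). To see this, let $\rho_t$ be the squared norm of row $t$ of $Z$. By the Cauchy–Schwarz inequality,
$$\|\operatorname{row}_t(Z^q)\|^2\le\rho_t\sum_{s<t}\|\operatorname{row}_s(Z^{q-1})\|^2 .$$
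Iterating gives $\|Z^q\|_F^2\le\sum_{t_1>\dots>t_q}\rho_{t_1}\cdots\rho_{t_q}\le(\sum_t\rho_t)^q/q!$.

Apply this with $Z=X^h$, and use (8) and $q!\ge(q/e)^q$. For large $h$,
$$\sum_{j\ge qh}\|V_j\|_F^2\le(0.16e)^q\cdot4(n+1)\le2^{-q}8^h\le\frac12 .$$
Let $x(z)$ be the last row of $V(z)$, which represents the output vector. By (9), $\sum_jw_j\|x_j\|^2\ge1/2$. Since $w_j=1/2$ for $j\ge h$,
$$\sum_{j<qh}w_j\|x_j\|^2\ge\frac14 .\tag{10}$$

**The residual is large.** Let $r(z)=(z-\lambda)x(z)$ and $\|r\|^2=\sum_j\|r_j\|^2$. We claim that, for every $j\ge0$,
$$\|x_j\|^2\le4(j+1)\|r\|^2 .\tag{11}$$
There are two cases.

- If $|\lambda|\ge1-\frac1{2(j+1)}$, use $x_j=-\sum_{i\le j}\lambda^{i-j-1}r_i$. Each of its $j+1$ coefficients has modulus at most 2.
- Otherwise use $x_j=\sum_{i>j}\lambda^{i-j-1}r_i$. The squared moduli of its coefficients sum to at most $(1-|\lambda|^2)^{-1}\le2(j+1)$.

In both cases, (11) follows from the Cauchy–Schwarz inequality.

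Since $qh\le2^{h+1}$,
$$\sum_{j<qh}(j+1)w_j\le\frac{(qh)^2}2+\frac12\sum_{j<h}4^j(h-j)\le3\cdot4^h .$$
Together with (10) and (11), this gives $\|r\|^2\ge4^{-h}/48$. Finally, (9) applied to $r$ yields
$$\|(A-\lambda I)v_{n+1}\|\ge\frac{\|r\|}2\ge\frac{2^{-h}}{14}>\varepsilon .$$

So the algorithm succeeds with probability at most $0.01$, on average over $O$ and its internal randomness. For some fixed $O$, its success probability is therefore at most $0.01$. ∎
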